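# Deflation without Shifts for Quadratic Matrix Equations with Eigenvalues on the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Block-Shifted Cyclic Reduction algorithm of Li and Meini solves quadratic matrix equations whose matrix polynomial has $\ell$ double eigenvalues on the unit circle. It rests on a deflation theorem: given two invariant subspaces, and provided that a certain pivot block is nonsingular, the problem reduces to an $\ell\times\ell$ equation. We prove this theorem under the same assumptions, without shifting any eigenvalue. The deflated equations are one block column and one block row of two classical identities, and the small equation arises from a Schur complement. The same identities describe how cyclic reduction finds the two subspaces, when its iterates exist and are bounded. We also determine exactly when the two-sided block shift used in the original proof yields a quadratic matrix polynomial.

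## 1. Introduction

For real $m\times m$ matrices $A_0,A_1,A_2$, we study the quadratic matrix equation (QME)

$$A_0+A_1X+A_2X^2=0 \tag{1}$$

and the reversed equation

$$X^2A_0+XA_1+A_2=0. \tag{2}$$

Their solutions $G$ and $R$ of minimal spectral radius are basic objects in the theory of quasi-birth–death (QBD) processes [1, 2].

Cyclic reduction (CR) is a standard method for computing $G$ and $R$ [2, 3]. It slows down in the critical case, where both matrices have eigenvalues of modulus one [4]. He, Meini and Rhee [5] accelerated it by shifting a known eigenvalue away from the unit circle. Bini, Latouche and Meini [6] studied the effect of such shifts on factorizations, and Bini and Meini [7] extended them to blocks of eigenvalues. For critical M-matrix Riccati equations, Huang, Huang, Li and Lin [8] proposed a two-phase method, which lets the stable component converge and then recovers a rank-one critical component.

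Li and Meini [9] treat $\ell$ unknown double eigenvalues on the unit circle. They use CR to approximate the invariant subspaces of $G$ and $R$ that belong to the open unit disk. Their central result, Theorem 4 of [9] with the reduction that follows it, gives equations for the remaining blocks of $G$ and $R$. If a pivot block $\bar A_{122}$ is nonsingular, these equations become a QME of size $\ell$. The proof passes through an auxiliary shifted polynomial. It uses three lemmas on one-sided block shifts, based on [7], two theorems on the two-sided shift and its factorization, and two propositions on the structure of the shifted solutions and coefficients.

We show that the auxiliary polynomial is unnecessary. The matrix $H=A_1+A_2G$ is well known to satisfy

$$A_0+HG=0,\qquad A_2+RH=0.$$

Our observation is that the two subspaces determine three of the four blocks of $H$, and that these are precisely the three modified coefficients produced by the shifts in [9]. The deflated equations can then be read off the two identities. Eliminating the pivot gives the same identities in size $\ell$, with $H$ replaced by its Schur complement. This also yields the spectrum of the small problem and the uniqueness of its solutions, which are stated without proof in [9, Section 5].

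Section 2 fixes the assumptions and proves the identities for $H$. Section 3 completes the proof of the deflation theorem. The later sections are not needed for that proof and concern the other results of [9]: Section 4 treats the convergence of CR, and Section 5 the block shift. Section 6 shows by an example why two auxiliary statements of [9] need correction, and Section 7 concludes.

## 2. Preliminaries and assumptions

We write $\|\cdot\|$ for the 2-norm and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$. Let $A(z)=A_0+zA_1+z^2A_2$, and suppose that $\det A(z)\not\equiv0$. The eigenvalues $\lambda_1,\dots,\lambda_{2m}$ of $A(z)$ are the roots of $\det A(z)$, completed by roots at infinity and listed by nondecreasing modulus. We set $1/\infty=0$.

### 2.1. Cyclic reduction

Starting from $A_i^{(0)}=A_i$, CR computes

$$
\begin{aligned}
A_0^{(k+1)}&=-A_0^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\qquad
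A_2^{(k+1)}=-A_2^{(k)}(A_1^{(k)})^{-1}A_2^{(k)},\\
A_1^{(k+1)}&=A_1^{(k)}-A_0^{(k)}(A_1^{(k)})^{-1}A_2^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)}.
\end{aligned}
\tag{3}
$$

It breaks down if some $A_1^{(k)}$ is singular. In [9] the first two formulas are written without the minus sign. This only changes the signs of $A_0^{(k)}$ and $A_2^{(k)}$ for $k\ge1$.

### 2.2. Assumptions

We adopt the assumptions of [9, Section 2.2].

**(A1)** For some $1\le\ell<m$, the eigenvalues of $A(z)$ on the unit circle are $\ell$ distinct numbers $\mu_1,\dots,\mu_\ell$, each of multiplicity two, and $|\lambda_{m-\ell}|<1<|\lambda_{m+\ell+1}|$.

**(A2)** Equation (1) has a unique solution $G$ with eigenvalues $\lambda_1,\dots,\lambda_{m-\ell},\mu_1,\dots,\mu_\ell$. Equation (2) has a unique solution $R$ with eigenvalues $1/\lambda_{m+\ell+1},\dots,1/\lambda_{2m},1/\mu_1,\dots,1/\mu_\ell$. Both are real.

Uniqueness may be understood among real or among complex matrices, as long as the same reading is used in Theorem 1.

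The next lemma is classical; see [2, Section 3.3] and [6, Theorem 2]. It is also assumed known in [9]. We include its proof for completeness.

**Lemma 1.** *Under (A1) and (A2), the matrix $H=A_1+A_2G$ is nonsingular, and*

$$A_0=-HG,\qquad A_1=H+RHG,\qquad A_2=-RH. \tag{4}$$

*In particular, $H=A_1+RA_0$.*

*Proof.* Equation (1) for $G$ reads $A_0=-HG$, so $A(z)=(H+zA_2)(zI-G)$. The roots of $\det(H+zA_2)$ are therefore the finite eigenvalues of $A(z)$ that remain after removing those of $G$. None of them is zero, so $H$ is nonsingular and $R'=-A_2H^{-1}$ has the eigenvalues prescribed for $R$. Since $R'A_0=A_2G$, we have $R'^2A_0+R'A_1+A_2=R'H+A_2=0$. Hence $R'=R$, and (4) follows. ∎

## 3. Deflation of the eigenvalues off the unit circle

Assume (A1) and (A2). As in [9], take orthogonal matrices

$$W=\begin{bmatrix}W_2&W_1\end{bmatrix},\qquad T=\begin{bmatrix}T_2\\T_1\end{bmatrix},$$

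where $W_2$ and $T_2^\top$ have $\ell$ columns, such that

$$GW_1=W_1\Lambda_G,\qquad T_1R=\Lambda_RT_1. \tag{5}$$

Here $\Lambda_G$ and $\Lambda_R$ carry the eigenvalues of $G$ and $R$ in the open unit disk. Equivalently,

$$
G=W\begin{bmatrix}\bar G_{11}&0\\ \bar G_{21}&\Lambda_G\end{bmatrix}W^\top,\qquad
R=T^\top\begin{bmatrix}\bar R_{11}&\bar R_{12}\\0&\Lambda_R\end{bmatrix}T, \tag{6}
$$

where $\bar G_{11}$ has eigenvalues $\mu_1,\dots,\mu_\ell$ and $\bar R_{11}$ has their reciprocals. These are the reconstruction formulas of [9, Proposition 3].

We regard $W,T,\Lambda_G,\Lambda_R$ as known and seek the four other blocks in (6). The coefficients used in [9] are

$$
\begin{aligned}
\bar A_{011}&=T_2A_0W_2,&\qquad \bar A_{021}&=T_1A_0W_2,\\
\bar A_{211}&=T_2A_2W_2,& \bar A_{212}&=T_2A_2W_1,\\
\bar A_{111}&=T_2A_1W_2,& \bar A_{112}&=T_2(A_1W_1+A_2W_1\Lambda_G),\\
\bar A_{121}&=(T_1A_1+\Lambda_RT_1A_0)W_2,& \bar A_{122}&=T_1(A_1W_1+A_2W_1\Lambda_G).
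\end{aligned}
$$

When $\bar A_{122}$ is nonsingular, the reduced polynomial is $B(z)=B_0+zB_1+z^2B_2$, with

$$
\begin{aligned}
B_0&=\bar A_{011}-\bar A_{112}\bar A_{122}^{-1}\bar A_{021},\\
B_1&=\bar A_{111}-\bar A_{112}\bar A_{122}^{-1}\bar A_{121}-\bar A_{212}\bar A_{122}^{-1}\bar A_{021},\\
B_2&=\bar A_{211}-\bar A_{212}\bar A_{122}^{-1}\bar A_{121}.
\end{aligned}
$$

Part (a) below is Theorem 4 of [9]. Parts (b) and (c) contain the reduction that follows it and the properties of $B(z)$ stated in [9, Section 5].

**Theorem 1.** *Assume (A1) and (A2).*

*(a) The blocks in (6) satisfy*

$$
\begin{cases}
\bar A_{021}+\bar A_{121}\bar G_{11}+\bar A_{122}\bar G_{21}=0,\\
\bar A_{011}+\bar A_{111}\bar G_{11}+\bar A_{112}\bar G_{21}+\bar A_{211}\bar G_{11}^2+\bar A_{212}\bar G_{21}\bar G_{11}=0,
\end{cases}
\tag{7}
$$

$$
\begin{cases}
\bar A_{212}+\bar R_{11}\bar A_{112}+\bar R_{12}\bar A_{122}=0,\\
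\bar A_{211}+\bar R_{11}\bar A_{111}+\bar R_{12}\bar A_{121}+\bar R_{11}^2\bar A_{011}+\bar R_{11}\bar R_{12}\bar A_{021}=0.
\end{cases}
\tag{8}
$$

*(b) If $\bar A_{122}$ is nonsingular, then*

$$
\bar G_{21}=-\bar A_{122}^{-1}(\bar A_{021}+\bar A_{121}\bar G_{11}),\qquad
\bar R_{12}=-(\bar A_{212}+\bar R_{11}\bar A_{112})\bar A_{122}^{-1}, \tag{9}
$$

*and $\bar G_{11}$ and $\bar R_{11}$ solve, respectively,*

$$B_0+B_1Y+B_2Y^2=0,\qquad Y^2B_0+YB_1+B_2=0. \tag{10}$$

*Moreover, $\bar R_{11}=-B_2(B_1+B_2\bar G_{11})^{-1}$, and the eigenvalues of $B(z)$ are $\mu_1,\dots,\mu_\ell$, each of multiplicity two.*

*(c) If $\bar A_{122}$ is nonsingular, then $\bar G_{11}$ and $\bar R_{11}$ are the only solutions of the respective equations (10) with eigenvalues $\mu_1,\dots,\mu_\ell$ and $1/\mu_1,\dots,1/\mu_\ell$.*

*Proof.* (a) Since $H=A_1+A_2G=A_1+RA_0$, relations (5) give

$$HW_1=A_1W_1+A_2W_1\Lambda_G,\qquad T_1H=T_1A_1+\Lambda_RT_1A_0.$$

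Therefore

$$THW=\begin{bmatrix}H_{11}&\bar A_{112}\\ \bar A_{121}&\bar A_{122}\end{bmatrix}. \tag{11}$$

By (6), the two expressions for $H$ give, for the corner $H_{11}=T_2HW_2$,

$$
H_{11}=\bar A_{111}+\bar A_{211}\bar G_{11}+\bar A_{212}\bar G_{21}
=\bar A_{111}+\bar R_{11}\bar A_{011}+\bar R_{12}\bar A_{021}. \tag{12}
$$

Now write $T(A_0+HG)W_2=0$ and $T_2(A_2+RH)W=0$ in blocks, using (6) and (11). Two of the four blocks are the first equations of (7) and (8). The other two are

$$
\bar A_{011}+H_{11}\bar G_{11}+\bar A_{112}\bar G_{21}=0,\qquad
\bar A_{211}+\bar R_{11}H_{11}+\bar R_{12}\bar A_{121}=0. \tag{13}
$$

By (12), these are the second equations of (7) and (8).

(b) The first equations of (7) and (8) give (9). The Schur complement

$$K=H_{11}-\bar A_{112}\bar A_{122}^{-1}\bar A_{121}$$

is nonsingular because $H$ is. Substituting (9) into (13) and into the first equality of (12) gives

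$$B_0=-K\bar G_{11},\qquad B_2=-\bar R_{11}K,\qquad K=B_1+B_2\bar G_{11}. \tag{14}$$

Thus $B_1=K+\bar R_{11}K\bar G_{11}$, and we have recovered (4) in size $\ell$. Equations (10) and the formula for $\bar R_{11}$ follow by substitution. We also obtain

$$B(z)=(I-z\bar R_{11})K(zI-\bar G_{11}),$$

which displays the eigenvalues of $B(z)$.

(c) Let $Y$ be any $\ell\times\ell$ matrix. Define $X$ by the formulas (6) and (9) for $G$, with $Y$ in place of $\bar G_{11}$. By (11),

$$
H(X-G)=HW\begin{bmatrix}I\\-\bar A_{122}^{-1}\bar A_{121}\end{bmatrix}(Y-\bar G_{11})W_2^\top
=T_2^\top K(Y-\bar G_{11})W_2^\top .
$$

Since $RT_2^\top=T_2^\top\bar R_{11}$ and $W_2^\top X=YW_2^\top$, identities (4) and (14) give

$$
\begin{aligned}
A_0+A_1X+A_2X^2&=H(X-G)-RH(X-G)X\\
&=T_2^\top\big[K(Y-\bar G_{11})-\bar R_{11}K(Y-\bar G_{11})Y\big]W_2^\top\\
&=T_2^\top(B_0+B_1Y+B_2Y^2)W_2^\top .
\end{aligned}
\tag{15}
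$$

If $Y$ solves the first equation in (10) and has eigenvalues $\mu_1,\dots,\mu_\ell$, then $X$ solves (1) and has the eigenvalues of $G$. By (A2), $X=G$, so $Y=\bar G_{11}$.

Likewise, define $Z$ by the formulas for $R$, with $Y$ in place of $\bar R_{11}$. Then $(Z-R)H=T_2^\top(Y-\bar R_{11})KW_2^\top$, and

$$Z^2A_0+ZA_1+A_2=(Z-R)H-Z(Z-R)HG=T_2^\top(Y^2B_0+YB_1+B_2)W_2^\top .$$

The uniqueness of $R$ now gives that of $\bar R_{11}$. ∎

Identity (15) holds for every $Y$. Hence, with exact data in (5) and exact arithmetic, an approximate solution of the small QME lifts to an approximate solution of (1) whose residual has the same 2-norm.

## 4. Convergence of CR to the invariant subspaces

CR also preserves the form (4). The following lemma is a coefficient version of the known functional interpretation of CR [3]. Its sums are partial sums of the series in [6, Theorem 2].

**Lemma 2.** *Assume (A1) and (A2), and suppose that CR does not break down. With $n=2^k$, the inverse $H^{(k)}=\big(\sum_{j=0}^{n-1}G^jH^{-1}R^j\big)^{-1}$ exists, and*

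$$A_0^{(k)}=-H^{(k)}G^n,\qquad A_1^{(k)}=H^{(k)}+R^nH^{(k)}G^n,\qquad A_2^{(k)}=-R^nH^{(k)}.$$

*Proof.* The case $k=0$ is Lemma 1. It suffices to pass to $k=1$, since the general step is the same with $G^n,R^n,H^{(k)}$ in place of $G,R,H$. As $A_1=H+RHG$ is nonsingular, the Sherman–Morrison–Woodbury formula shows that $H^{-1}+GH^{-1}R$ has the inverse

$$H^{(1)}=H-HGA_1^{-1}RH=H-A_0A_1^{-1}A_2.$$

Using $RHG=A_1-H$, we get $H^{(1)}G=HGA_1^{-1}H$ and $RH^{(1)}=HA_1^{-1}RH$. Hence $H^{(1)}G^2=-A_0^{(1)}$ and $R^2H^{(1)}=-A_2^{(1)}$. Finally,

$$R^2H^{(1)}G^2=RHA_1^{-1}(A_1-H)G=RHG-A_2A_1^{-1}A_0,$$

and adding $H^{(1)}$ gives $A_1^{(1)}$. ∎

The estimate for $\|A_0^{(k)}W_1\|$ below, and its counterpart for $A_2^{(k)}$, are due to Li and Meini [9, Proposition 4]. That proposition also asserts that the nullities of these iterates tend to $m-\ell$, which is not literally true (Section 6). We prove a gap in the singular values instead.

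**Proposition 1.** *Assume (A1) and (A2), and suppose that CR does not break down and that the sequences (3) are bounded. Let the orthonormal columns of $V^{(k)}$ be right singular vectors of $A_0^{(k)}$ for its $m-\ell$ smallest singular values. Then $s_\ell(A_0^{(k)})\ge c\,2^{-k}$ for a constant $c>0$, and*

$$\limsup_{k\to\infty}\varepsilon_k^{1/2^k}\le|\lambda_{m-\ell}|$$

*when $\varepsilon_k$ is any of $\|A_0^{(k)}W_1\|$, $s_{\ell+1}(A_0^{(k)})$ and $\|W_2^\top V^{(k)}\|$. The same statements hold with $A_0^{(k)}$, $W_1$, $W_2$, $|\lambda_{m-\ell}|$ replaced by $(A_2^{(k)})^\top$, $T_1^\top$, $T_2^\top$, $1/|\lambda_{m+\ell+1}|$.*

*Proof.* Put $n=2^k$. The matrices $G$, $R$, $\bar G_{11}^{-1}$ and $\bar R_{11}^{-1}$ have spectral radius one, and their unimodular eigenvalues are simple, so their powers are bounded. By Lemma 2, $H^{(k)}=A_1^{(k)}+A_2^{(k)}G^n$ is bounded, $\|(H^{(k)})^{-1}\|=O(n)$, and

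$$A_0^{(k)}W_1=-H^{(k)}W_1\Lambda_G^n,\qquad W_2^\top=-\bar G_{11}^{-n}W_2^\top(H^{(k)})^{-1}A_0^{(k)}.$$

The first identity and the spectral radius formula give the estimate for $\|A_0^{(k)}W_1\|$. The second gives $\|A_0^{(k)}x\|\ge(c/n)\|W_2^\top x\|$ for all $x$, with $c>0$ independent of $k$. The min–max principle, applied to the ranges of $W_2$ and $W_1$, yields

$$s_\ell(A_0^{(k)})\ge c/n,\qquad s_{\ell+1}(A_0^{(k)})\le\|A_0^{(k)}W_1\|.$$

Taking $x$ in the range of $V^{(k)}$ yields $\|W_2^\top V^{(k)}\|\le(n/c)\,s_{\ell+1}(A_0^{(k)})$. This proves the claims for $A_0^{(k)}$. The same argument applies to $(A_2^{(k)})^\top=-(H^{(k)})^\top(R^\top)^n$. ∎

The number $\|W_2^\top V^{(k)}\|$ is the sine of the largest angle between the computed and the exact subspace. Under the hypotheses of Proposition 1, both this angle and the ratio $s_{\ell+1}/s_\ell$ used as the stopping test in [9] tend to zero.

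## 5. Relation to the block shift

The proof in [9] starts from a two-sided shift, stated there as Theorem 2. That statement needs a compatibility condition, whose rank-one form occurs in [6, Section 3.3]. We give the exact condition. Assumptions (A1) and (A2) are not used in this section, and the matrices may be complex.

Let $S_1,S_2$ be $q\times q$, let $U,Y$ be $q\times m$, and let $V,X$ be $m\times q$. Suppose that $UX=YV=I_q$ and

$$S_1^2UA_0+S_1UA_1+UA_2=0,\qquad A_0V+A_1VS_2+A_2VS_2^2=0. \tag{16}$$

The shifted function is $\widetilde A(z)=L(z)A(z)N(z)$, where

$$L(z)=I+zXS_1(I-zS_1)^{-1}U,\qquad N(z)=I+V(zI-S_2)^{-1}S_2Y.$$

**Proposition 2.** *The function $\widetilde A(z)$ is a polynomial of degree at most two if and only if $E=S_1UA_0V-UA_2VS_2$ is zero. This holds whenever no eigenvalue of $S_1$ is the reciprocal of an eigenvalue of $S_2$. If $E=0$, the coefficients are*

$$\widetilde A_0=A_0(I-VY),\qquad \widetilde A_1=A_1+A_2VS_2Y+XS_1U\widetilde A_0,\qquad \widetilde A_2=(I-XU)A_2,$$

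*so that $\widetilde A_0V=0$ and $U\widetilde A_2=0$, and*

$$\det\widetilde A(z)=\frac{z^q\det A(z)}{\det(I-zS_1)\det(zI-S_2)}. \tag{17}$$

*Proof.* By (16),

$$S_1ES_2=-(S_1UA_1+UA_2)VS_2+S_1U(A_0V+A_1VS_2)=E.$$

Under the stated eigenvalue condition, this Stein equation forces $E=0$.

Also by (16), $A(z)V=(A_1V+A_2VS_2+zA_2V)(zI-S_2)$. Hence

$$A(z)N(z)=\widetilde A_0+z(A_1+A_2VS_2Y)+z^2A_2.$$

For small $|z|$, multiply on the left by $L(z)=I+\sum_{j\ge1}z^jXS_1^jU$. Since

$$S_1^2U\widetilde A_0+S_1U(A_1+A_2VS_2Y)+UA_2=-S_1EY,$$

we obtain

$$\widetilde A(z)=\widetilde A_0+z\widetilde A_1+z^2\widetilde A_2-\sum_{j\ge2}z^jXS_1^{j-1}EY.$$

The sum vanishes if $E=0$. Conversely, if the coefficient of $z^3$ vanishes, then $S_1^2E=0$, and so $E=S_1^2ES_2^2=0$. Formula (17) follows by applying $\det(I+PQ)=\det(I+QP)$ to $L(z)$ and $N(z)$. ∎

Formula (17) says that the eigenvalues of $S_2$ move to zero and the reciprocals of those of $S_1$ move to infinity. If $A(z)=(I-zR)H(zI-G)$ with $UR=S_1U$ and $GV=VS_2$, then

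$$L(z)(I-zR)=I-z(R-XS_1U),\qquad (zI-G)N(z)=zI-(G-VS_2Y),$$

which gives the factorization of [9, Theorem 3].

In the application made in [9], $S_1=\Lambda_R$ and $S_2=\Lambda_G$ have spectral radius less than one. Thus $E=0$, and that application is valid.

## 6. An example

Let

$$A(z)=\operatorname{diag}\big((z-1)^2,\ (z-\tfrac12)(z-2)\big).$$

Assumptions (A1) and (A2) hold with $m=2$, $\ell=1$ and $G=R=\operatorname{diag}(1,\tfrac12)$. These solutions are unique because $A(z)$ determines their eigenvectors.

Each diagonal entry has coefficients $(a,-b,a)$ with $b\ge2a>0$. A step of (3) replaces $a$ by $a^2/b$ and $b$ by $b-2a^2/b$, which decreases both numbers and preserves these inequalities. So CR is bounded and does not break down. Yet every $A_0^{(k)}$ and $A_2^{(k)}$ is nonsingular, and their nullities do not tend to $m-\ell=1$.

For the shift, take $S_1=\tfrac12$, $S_2=2$ and $V=X=U^\top=Y^\top=(0,1)^\top$. Then (16) holds, but the $(2,2)$ entry of $\widetilde A(z)$ is $z(2z-1)/(2-z)$. The pole appears because the simple eigenvalue $2$ has been removed twice. Hence the condition $E=0$ does not follow from (16).

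## 7. Conclusions

Under the assumptions of Li and Meini, their deflated equations are blocks of the identities $A_0+HG=0$ and $A_2+RH=0$. Their pivot $\bar A_{122}$ is a block of $H$ in the bases $T$ and $W$. When it is nonsingular, its Schur complement is the middle factor of the reduced polynomial. The resulting formulas are those of [9], so the deflation step of their algorithm is justified without any theory of block shifts.

## References

[1] G. Latouche, V. Ramaswami, *Introduction to Matrix Analytic Methods in Stochastic Modeling*, SIAM, 1999.

[2] D. A. Bini, G. Latouche, B. Meini, *Numerical Methods for Structured Markov Chains*, Oxford University Press, 2005.

[3] D. A. Bini, B. Meini, The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond, *Numer. Algorithms* 51 (2009) 23–60.

[4] C.-Y. Chiang, E. K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, S.-F. Xu, Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case, *SIAM J. Matrix Anal. Appl.* 31 (2009) 227–247.

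[5] C. He, B. Meini, N. H. Rhee, A shifted cyclic reduction algorithm for quasi-birth-death problems, *SIAM J. Matrix Anal. Appl.* 23 (2001/02) 673–691.

[6] D. A. Bini, G. Latouche, B. Meini, Shift techniques for Quasi-Birth and Death processes: canonical factorizations and matrix equations, arXiv:1601.07717.

[7] D. A. Bini, B. Meini, Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series, arXiv:1512.07118.

[8] T.-M. Huang, W.-Q. Huang, R.-C. Li, W.-W. Lin, A new two-phase structure-preserving doubling algorithm for critically singular M-matrix algebraic Riccati equations, *Numer. Linear Algebra Appl.* 23 (2016) 291–313.

[9] X. Li, B. Meini, A block-shifted cyclic reduction algorithm for solving a class of quadratic matrix equations, arXiv:2511.02598. Statements are cited from the revised version, whose Section 2.3 contains Lemmas 1–3.
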